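# The Exact Instability Limit for Uniform Event-Triggered Consensus over Jointly Rooted Switching Digraphs with Known Out-Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how unstable $N$ identical linear agents may be if they are to reach consensus uniformly over directed switching networks. The union graph over each window $[(s-1)T,sT)$ has a spanning tree, and the dwell time is at most $T/2$. The agents have labels and a common clock, know $N$, $T$ and the dwell time, and sense their out-degrees and the switches of their outgoing links. All deterministic protocols that asymptotically preserve synchronized motions are allowed. Uniform consensus is shown to be achievable if and only if $(A,B)$ is stabilizable and $\alpha(A)(N-2)T<\ln2$, where $\alpha(A)$ is the spectral abscissa. Whenever the condition holds, an event-triggered protocol with a fixed positive minimum inter-event time suffices. Under standard regulator assumptions, the same limit governs leaderless output consensus of heterogeneous agents. Without out-degree information the exact limit remains open, but the amortized midpoint algorithm is shown to be suboptimal for every $N\ge3$.

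## I. Introduction

Event-triggered control saves communication by transmitting only when a local condition calls for it [1]. It is attractive when links come and go, so that the network is connected only jointly over time. Cheng, Wang and Li [2] gave event-based protocols for such networks when the graphs are undirected and the agents are neutrally stable. For heterogeneous agents, they required an exosystem without exponentially unstable modes. They left directed switching graphs and fixed-time consensus for future work.

Spectral restrictions of this kind are common. The static protocols of [3] treat marginally stable agents, and the dynamic protocols of [4] allow eigenvalues in the closed left half-plane. Weak exponential instability was admitted in [5] for jointly rooted digraphs. For undirected graphs, admissible degrees of instability were derived in [6] and, with a leader, in [7]. Each of these results concerns a particular form of controller. They do not tell how much of the restriction is imposed by the network itself.

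The closest protocol-independent results come from distributed computing. There, values travel one hop per round, and the graph of each round is rooted. The amortized midpoint algorithm [8] halves the disagreement every $N-1$ rounds. Függer, Nowak and Schwarz [9] proved that, for $N\ge3$, no algorithm does better than halving it every $N-2$ rounds. To our knowledge these are still the best bounds on the rate; recent work such as [10] addresses vector-valued inputs. They determine the rate asymptotically in $N$, but for no fixed $N\ge3$. The lower bound also does not cover continuous-time agents, which can relay instantly and sense their own links.

In this paper, we find the exact limit for agents that sense their outgoing links. The main contributions are as follows.

1. In the model of Section II-A, uniform consensus is achievable if and only if $(A,B)$ is stabilizable and
$$\alpha(A)(N-2)T<\ln2. \tag{1}$$
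Necessity holds for nonlinear protocols with unlimited memory and continuous communication. Sufficiency is obtained with an event-triggered protocol.
2. For $N\ge3$ and $\alpha(A)\ge0$, fixed-time consensus is impossible in this model, even for single integrators. If, in addition, $(A,B)$ is controllable and (1) holds, we determine the optimal exponential rate.
3. Without information on outgoing links, we improve the rate of [8] for every $N\ge3$. We also show that (1) is then no longer sufficient in general.
4. Condition (1), applied to the common internal model, characterizes uniform leaderless output consensus of heterogeneous agents.

The main new tool is a Hamming distance between the sequences of roots of two communication histories. Lemma 2 shows that looking back $N-2$ windows undoes a doubling of this distance. Views and chains of indistinguishable runs are standard tools [11]. Our lower bound adapts from [9] the idea of three alternating roots joined by a delay line.

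Section II treats state consensus and Section III treats output consensus. Section IV gives examples, and Section V concludes.

## II. Event-Based State Consensus of Homogeneous Agents

### A. Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad i\in\mathcal V=\{1,\dots,N\}, \tag{2}$$
with $x_i\in\mathbf R^n$. Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$. Put
$$\kappa=N-2,\qquad \lambda^*=\frac{\ln2}{\kappa T},\qquad \Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|,$$
with $\lambda^*=\infty$ for $N=2$. Thus (1) reads $\alpha(A)<\lambda^*$.

The agents communicate over a digraph $\mathcal G_{\theta(t)}$ without self-loops. An edge $j\to i$ means that $i$ receives from $j$. A *root* is a node with a directed path to every other node, and a graph is *rooted* if it has a root. The intervals $[(s-1)T,sT)$, $s=1,2,\dots$, are called *windows*. Fix $0<\tau\le T/2$.

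**Assumption 1.** Each window is divided into subintervals $[t',t'')$ of length at least $\tau$ on which the graph is constant. The union graph over each window is rooted.

Let $\Theta$ be the set of all such switching signals. The roots may change from window to window. The restriction $\tau\le T/2$ says only that a window can contain more than one graph.

**Assumption 2.** Agent $i$ knows the model, $N$, $T$, $\tau$, its label, the time and its own state. It receives without delay whatever its current in-neighbors send. It also knows its *out-link data*, namely its current out-degree and the instants at which its set of out-neighbors changes. It is not told the labels of its out-neighbors.

Detecting link changes is what permits the switch-triggered broadcasts of [2]. Knowledge of the out-degree is the usual assumption of push-sum methods [12].

A *run* consists of initial states and a signal in $\Theta$. We say that agent $g$ *cannot distinguish* two runs before $t^*$ if there are sets $Z(t)\ni g$, nonincreasing on $[0,t^*)$, such that:

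- the agents of $Z(0)$ have the same initial states in both runs;
- at each $t<t^*$, every agent of $Z(t)$ has the same out-link data and the same in-neighbors in both runs, and these in-neighbors belong to $Z(t)$.

A *protocol* is any assignment of locally integrable inputs to runs under which such an agent $g$ has the same input on $[0,t^*)$ in both runs. Every deterministic causal controller that respects Assumption 2 and has unique solutions is a protocol.

A protocol is *consistent* if, for every $\theta\in\Theta$ and every $v$, the initial condition $x_1(0)=\dots=x_N(0)=v$ gives $x_i(t)-e^{At}v\to0$ for all $i$. This excludes the trivial solution in which every unstable agent steers itself to the origin. A protocol achieves *uniform consensus* if it is consistent and, for every initial condition,
$$\lim_{t\to\infty}\ \sup_{\theta\in\Theta}\Delta(t)=0.$$
Our objective is to decide when such a protocol exists.

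### B. A Limit for All Protocols

**Lemma 1.** Let $N\ge3$ and fix the initial states. There are signals $\theta^-,\theta^+\in\Theta$ such that agent 1 never has an in-neighbor in $\theta^-$, agent 2 never has one in $\theta^+$, and the following holds. For every $k\ge0$ and $\ell=2^k$, there are $\theta_1,\dots,\theta_\ell\in\Theta$ and agents $g_0=1,g_1,\dots,g_\ell=2$ such that

1. $\theta_1=\theta^-$ and $\theta_\ell=\theta^+$ on $[0,k\kappa T)$;
2. for $0<j<\ell$, agent $g_j$ cannot distinguish $\theta_j$ from $\theta_{j+1}$ before $k\kappa T$.

*Proof.* Let $\{a,b,c\}=\{1,2,3\}$, and list the agents $4,\dots,N,c$ as $p_1,\dots,p_\kappa$. Put
$$E_1=\{a\to p_1,\ b\to p_1\},\qquad E_r=\{p_{r-1}\to p_r\},\quad 2\le r\le\kappa.$$
The *phase* $P(a,b)$ lasts $\kappa$ windows. In its $r$th window, the edge set is
$$\begin{cases}E_r\cup\dots\cup E_\kappa&\text{in the first half},\\ \{a\to b\}\cup E_1\cup\dots\cup E_{r-1}&\text{in the second half}.\end{cases}$$
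Agent $a$ has no in-neighbor and is the unique root of each union graph. The phases have two further properties.

i) After a common past, $c$ cannot distinguish $P(a,b)$ from $P(b,a)$ before the phase ends. The graphs coincide until the middle of the first window, so take $Z=\mathcal V$ until then. Take $Z=\{p_r,\dots,p_\kappa\}$ in the second half of window $r$ and in the first half of window $r+1$. These agents have no incident edges in the former interval. In the latter, they have only the edges $E_{r+1},\dots,E_\kappa$, which lie within $Z$.

ii) After the first instant of the phase, $a$ has the same out-link data in $P(a,b)$ as in $P(a,c)$. Indeed, in $P(a,b)$ its out-neighbor sets are $\{p_1\}$ and $\{b\}$ in the halves of the first window, and $\emptyset$ and $\{b,p_1\}$ in those of each later window. Exchanging $b$ and $c$ alters neither their sizes nor the instants of change.

We construct the signals on $[0,k\kappa T)$ by induction, keeping $g_j\in\{1,2,3\}$ and $g_{j-1}\ne g_j$. For $k=0$ there is one empty signal. Given step $k$, replace each $\theta_j$ by the two concatenations
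$$\theta_jP(g_{j-1},g_j),\qquad \theta_jP(g_j,g_{j-1}),$$
and insert the remaining element of $\{1,2,3\}$ between $g_{j-1}$ and $g_j$. By i), this agent cannot distinguish the two signals.

It remains to compare $\theta_jP(g_j,g_{j-1})$ with $\theta_{j+1}P(g_j,g_{j+1})$. Take $Z=\{g_j\}$ during the new phase. By ii), only its first instant needs checking. In the preceding phase, $g_j$ played the same role, $a$ or $c$, in both runs. If the role was $c$, its out-neighbor set was empty and now changes in both runs. If the role was $a$, the set changes in both runs when $N\ge4$. When $N=3$ it changes in neither, because the previous $b$ is the new $c=p_1$. This completes the induction.

The first signals of successive steps extend one another, and so do the last ones. Their limits are $\theta^-$ and $\theta^+$. Each finite signal can be extended by further phases to an element of $\Theta$. ∎

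**Theorem 1.** Let $N\ge3$ and $\alpha=\alpha(A)\ge0$. Let $v\neq0$ be the real part of an eigenvector whose eigenvalue has real part $\alpha$. Take $x_2(0)=v$ and $x_i(0)=0$ for $i\ne2$. Under Assumptions 1 and 2, there is $c_0>0$ such that every consistent protocol satisfies
$$\sup_{\theta\in\Theta}\Delta(t)\ge c_0e^{(\alpha-\lambda^*)t} \tag{3}$$
for all sufficiently large $t$.

*Proof.* Apply Lemma 1 with $k=\lceil t/(\kappa T)\rceil$, and indicate the signal by a superscript. Since $x_{g_j}^{\theta_j}(t)=x_{g_j}^{\theta_{j+1}}(t)$, we have
$$x_2^{\theta^+}(t)-x_1^{\theta^-}(t)=\sum_{j=1}^{2^k}\big(x_{g_j}^{\theta_j}(t)-x_{g_{j-1}}^{\theta_j}(t)\big).$$
As $2^k\le2e^{\lambda^*t}$, it follows that
$$\sup_{\theta\in\Theta}\Delta(t)\ge\tfrac12e^{-\lambda^*t}\,\|x_2^{\theta^+}(t)-x_1^{\theta^-}(t)\|. \tag{4}$$
Under $\theta^-$, agent 1 cannot distinguish the run from the one in which all agents start at $0$. Under $\theta^+$, agent 2 cannot distinguish it from the one in which all start at $v$. Consistency therefore gives
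$$x_2^{\theta^+}(t)-x_1^{\theta^-}(t)=e^{At}v+o(1).$$
The function $e^{-\alpha t}e^{At}v$ is constant or periodic and never vanishes, so its norm is bounded away from zero. Substitution in (4) proves (3). ∎

### C. Event-Based Protocol

Put $Q=\lceil T/\tau\rceil$ and $h=T/Q\le\tau$. Agent $i$ checks the following rule at the instants $t\in\{0,h,2h,\dots\}$.

*Triggering rule.* Agent $i$ broadcasts at $t$ if it has an out-neighbor and either $t$ begins a window or its out-neighbor set has changed during $(t-h,t]$.

Every edge of a window's union graph then carries a message in that window. To see this, note that the edge is present at some checking instant of the window, because $h\le\tau$. The first such instant either begins the window or follows an instant at which the edge was absent. In both cases the sender broadcasts.

Group the windows into *blocks* of $K$ windows, beginning at the times $t_b=bKT$. Within a block, let $m_{ij}(s)$ count the messages that $i$ receives from $j$ in window $s$, and let $M_s=[m_{ij}(s)]$. Agent $i$ knows row $i$ of $M_s$. By adding its out-degrees at its broadcasts, it also knows the column sum
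$$o_i(s)=\sum_l m_{li}(s).$$

A *pattern* is any sequence $\omega=(M_1,\dots,M_K)$ of matrices with entries in $\{0,\dots,Q\}$ and zero diagonal, such that each graph $\{j\to i:m_{ij}(s)>0\}$ is rooted. There are finitely many patterns. Define the *view* of agent $i$ by $V_i(0)=i$ and
$$V_i(s)=\Big(V_i(s-1),\ o_i(s),\ \big\{(m_{ij}(s),V_j(s-1)):m_{ij}(s)>0\big\}\Big). \tag{5}$$
A view determines its owner. We say that $j$ *occurs* in a view if $V_j(0)$ is nested in it. In window $s$, agent $i$ broadcasts $V_i(s-1)$ together with the vectors $w_j(t_b)$, defined below, for all $j$ occurring in that view.

Let $\Gamma$ be the undirected graph whose nodes are the final views $V_i(K)$ of all agents in all patterns. Two views are adjacent if they arise in a common pattern. For an integer $L\ge1$, set
$$\delta_j(V)=\min\big\{L,\ \operatorname{dist}_\Gamma(V,\{V':j\text{ does not occur in }V'\})\big\},\qquad \pi_j(V)=\frac{\delta_j(V)}{\sum_l\delta_l(V)}. \tag{6}$$
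Lemma 3 shows that the denominator is positive for suitable $K$ and $L$. These weights form a finite table that can be computed offline.

Choose $G$ with $A+BG$ Hurwitz. The controller is
$$\begin{aligned}&u_i=G(x_i-w_i),\qquad w_i(0)=x_i(0),\\ &\dot w_i=Aw_i\quad\text{on }[t_b,t_{b+1}),\\ &w_i(t_{b+1})=e^{AKT}\sum_j\pi_j(V_i(K))\,w_j(t_b).\end{aligned} \tag{7}$$
Since $\pi_j(V)=0$ unless $j$ occurs in $V$, each agent uses only vectors that it holds.

### D. Consensus Conditions

The *root record* of window $s$ in a pattern $\omega$ is
$$r_s(\omega)=\{V_i(s-1):i\text{ is a root of the graph of }M_s\}.$$
For two patterns $\omega,\omega'$, define
$$Z_s=\{i:V_i(s)\text{ is the same in }\omega\text{ and }\omega'\},\qquad H_s(\omega,\omega')=\#\{u\le s:r_u(\omega)\ne r_u(\omega')\}.$$
The sets $Z_s$ are nonincreasing, with $Z_0=\mathcal V$. The function $H_s$ is a Hamming distance between sequences of records, so it satisfies the triangle inequality. Two patterns are *linked* if $Z_K\ne\emptyset$. A *chain with $\ell$ links* is a sequence $\omega_0,\dots,\omega_\ell$ in which consecutive patterns are linked.

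**Lemma 2.**

(a) If $Z_s\ne\emptyset$, then $H_s\le\kappa$.

(b) If $s\ge\kappa$ and $H_s\le2\kappa$, then $H_{s-\kappa}\le\kappa$.

(c) If $k\kappa\le K$, the ends of any chain with at most $2^k$ links satisfy $H_{K-k\kappa}\le\kappa$.

*Proof.* (a) We first show that
$$Z_u=Z_{u-1}\ne\emptyset\quad\Longrightarrow\quad r_u(\omega)=r_u(\omega'). \tag{8}$$
By (5), every agent of $Z_u$ has the same in-neighbors in window $u$ of both patterns, and they lie in $Z_{u-1}=Z_u$. Hence no edge enters $Z_u$ in either graph, and the subgraphs induced on $Z_u$ coincide. In a rooted graph, a nonempty set with no entering edge contains every root, and the roots of the graph are exactly the roots of the induced subgraph. The two graphs thus have the same roots, all in $Z_{u-1}$. This proves (8).

Next, consider the first window $u$ in which $Z$ shrinks, if there is one. Since $Z_{u-1}=\mathcal V$, the matrices of this window differ, say in entry $(i,j)$. Then $i\notin Z_u$. If the sums of column $j$ differ, then $j\notin Z_u$. If they agree, a second entry $(l,j)$ differs, and $l\notin Z_u$. So the first shrinkage removes at least two agents.

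If $Z_s\neq\emptyset$, then $Z$ has therefore shrunk in at most $N-2$ of the first $s$ windows. By (8), the records agree in all the others.

(b) If the records differ in every window $u\in(s-\kappa,s]$, then $H_{s-\kappa}=H_s-\kappa\le\kappa$. Otherwise they agree in some such window $u$. Then $Z_{u-1}\ne\emptyset$, and (a) gives $H_{s-\kappa}\le H_{u-1}\le\kappa$.

(c) The case $k=0$ follows from (a). For $k\ge1$, divide the chain into two chains with at most $2^{k-1}$ links each. By induction and the triangle inequality, its ends satisfy $H_{K-(k-1)\kappa}\le2\kappa$. Now apply (b). ∎

**Lemma 3.** Let $K\ge K_0:=3N^2$. Suppose that the ends of every chain with at most $L$ links satisfy $H_{K_0}\le2N$. Then (6) defines probability vectors, and any two final views $V,V'$ of one pattern satisfy
$$\|\pi(V)-\pi(V')\|_1\le 2N/L. \tag{9}$$

*Proof.* Let $V$ arise in $\omega$. Some agent $j$ is a root in at least $3N$ of the first $K_0$ windows of $\omega$. We claim that $\delta_j(V)=L$.

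Let $V''$ be at distance at most $L$ from $V$. For each edge of a shortest path, choose a pattern in which both of its ends arise. Preceded by $\omega$, these patterns form a chain with at most $L$ links, and $V''$ arises in its last pattern $\omega''$. By hypothesis, $j$ is a root in at least $3N-2N=N$ windows of $\omega''$.

Consider the set of agents in whose views $j$ occurs under $\omega''$. It never shrinks. In a window in which $j$ is a root, it grows unless it is already $\mathcal V$, since some edge leaves it. Hence $j$ occurs in every final view of $\omega''$, including $V''$. This proves the claim.

Thus $\|\delta(V)\|_1\ge L$. Adjacent views satisfy $|\delta_l(V)-\delta_l(V')|\le1$ for every $l$, and so
$$\|\pi(V)-\pi(V')\|_1\le\frac{2\|\delta(V)-\delta(V')\|_1}{\|\delta(V)\|_1}\le\frac{2N}{L}.\qquad∎$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let $A+BG$ be Hurwitz, and let
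$$0<\beta<\min\{\lambda^*-\alpha(A),\ -\alpha(A+BG)\}.$$
Take $K=K_0+k\kappa$ and $L=2^k$ with $k$ sufficiently large. Then the protocol (7) is consistent, and there is a constant $C$ such that
$$\Delta(t)\le Ce^{-\beta t}\Delta(0) \tag{10}$$
for all $t\ge0$, all initial states and all $\theta\in\Theta$. Any two broadcasts of an agent are at least $h$ apart.

*Proof.* By Lemma 2(c), the hypothesis of Lemma 3 holds. As in [2], [4], let $\varphi_i=e^{-At}w_i$. These vectors are constant during each block. At its end, $\varphi_i$ is replaced by $\sum_j\pi_j(V_i(K))\varphi_j$. For probability vectors $\pi,\pi'$,
$$\Big\|\sum_j(\pi_j-\pi_j')\varphi_j\Big\|\le\tfrac12\|\pi-\pi'\|_1\max_{j,l}\|\varphi_j-\varphi_l\|.$$
By (9), each block therefore multiplies the diameter of $\{\varphi_i\}$ by at most $N/L=e^{-\lambda KT}$, where
$$\lambda=\frac{\ln L-\ln N}{KT}=\frac{k\ln2-\ln N}{(K_0+k\kappa)T}\longrightarrow\lambda^*\quad(k\to\infty). \tag{11}$$

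Choose $k$ and $\beta'$ with $\beta<\beta'<\lambda-\alpha(A)$. Each new $\varphi_i$ lies in the convex hull of the old ones, so its jump is at most the old diameter. Hence, for a constant $C_1$ independent of the run,
$$\|w_i(t)-w_j(t)\|\le C_1e^{-\beta't}\Delta(0),\qquad \|w_i(t_b)-w_i(t_b^-)\|\le C_1e^{-\beta't_b}\Delta(0). \tag{12}$$

The error $e_i=x_i-w_i$ starts at zero and obeys $\dot e_i=(A+BG)e_i$ between jumps. Since $\|e^{(A+BG)t}\|\le C_2e^{-\beta t}$,
$$\|e_i(t)\|\le C_1C_2e^{-\beta t}\Delta(0)\sum_{b\ge1}e^{-(\beta'-\beta)t_b}.$$
The series converges, and (10) follows from (12). Equal initial states give $u_i\equiv0$, so the protocol is consistent. Broadcasts occur only at multiples of $h$. ∎

We can now state the main result.

**Theorem 3.** Under Assumptions 1 and 2, some protocol achieves uniform consensus of (2) if and only if $(A,B)$ is stabilizable and
$$\alpha(A)(N-2)T<\ln2.$$
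In that case the event-based protocol (7) does so. If $N\ge3$ and $\alpha(A)\ge0$, the following also hold.

(a) No consistent protocol has a finite settling time independent of $\theta\in\Theta$, even if that time may depend on the initial states.

(b) If $(A,B)$ is controllable and (1) holds, the supremum of the rates $\beta$ in (10) over all consistent protocols is $\lambda^*-\alpha(A)$.

*Proof.* Sufficiency is Theorem 2. If $(A,B)$ is not stabilizable, there is $\xi\ne0$ with $\xi^*A=\sigma\xi^*$, $\xi^*B=0$ and $\operatorname{Re}\sigma\ge0$. Then $|\xi^*(x_1-x_2)|$ is nondecreasing for all inputs, so consensus fails for some initial states. If (1) fails, then $N\ge3$ and $\alpha(A)\ge\lambda^*>0$, and (3) excludes uniform consensus.

Statement (a) and the upper bound in (b) follow from (3). The lower bound in (b) follows from Theorem 2, since controllability allows $\alpha(A+BG)$ to be made arbitrarily negative. ∎

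**Remark 1.** Uniformity is essential. The MinMax algorithms of [13] eventually agree on one initial value along every sequence of rooted graphs, with no bound on the time needed. Tracking the free motion from that value gives nonuniform consensus for every stabilizable pair. Theorem 1 shows the cost: when $\alpha(A)>\lambda^*$, arbitrarily small initial disagreements produce transients that are unbounded over $\Theta$, whatever consistent protocol is used.

**Remark 2.** Theorem 1 also applies to any larger class of signals, such as those with windows of length at most $T$ at unknown positions. Theorem 2 uses the window boundaries. Its protocol is not completely distributed in the sense of [2], and the table (6) is very large. Its role is to prove that the limit is exact. Applying the much simpler rule of [8] to each coordinate of $\varphi_i$ gives uniform consensus when $\alpha(A)(N-1)T<\ln2$.

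### E. Consensus Without Out-Link Data

Now delete the out-link data from Assumption 2 and from the definition of indistinguishability. For $N\ge3$, let $\rho_N>1$ be the unique positive solution of
$$\rho^{-\kappa-1}+2\rho^{-2\kappa-1}=1. \tag{13}$$
The left side is decreasing and equals $(1+\rho)/2>1$ at $\rho=2^{1/(N-1)}$. Hence $\rho_N>2^{1/(N-1)}$.

**Theorem 4.** Let $N\ge3$, let $(A,B)$ be stabilizable, and suppose that out-link data are unavailable.

(a) Over the signals of $\Theta$ in which every window has a unique root, uniform consensus is achievable if and only if (1) holds.

(b) Over all of $\Theta$, it is achievable if $\alpha(A)T<\ln\rho_N$.

(c) If $N=3$ and $\tau\le T/3$, it is achievable over $\Theta$ only if $\alpha(A)T<\ln\sqrt3$.

*Proof.* Let every agent broadcast at every multiple of $h$ and ignore repeated messages. Use patterns with entries in $\{0,1\}$, and omit $o_i(s)$ from (5). Implication (8) and Lemma 3 remain valid.

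Give window $u$ the weight 0 if the two root records are equal, 2 if they are disjoint, and 1 otherwise. Let $W_s$ be the total weight of the first $s$ windows. Then $W_s$ satisfies the triangle inequality, and $H_s\le W_s$. We claim that
$$Z_s\ne\emptyset\quad\Longrightarrow\quad W_s\le2\kappa+1. \tag{14}$$

By (8), $Z$ shrinks in each window $u\le s$ of positive weight. The claim is clear if there are at most $\kappa$ such windows. Otherwise there are exactly $N-1$, and the first of them takes $Z$ from $\mathcal V$ to some $\mathcal V\setminus\{i\}$. Suppose that the two root sets of this window were disjoint. One of them omits $i$, so its agents have the same in-neighbors in both graphs. It then has no entering edge in either graph and must contain the other root set, a contradiction. The root sets thus intersect. All earlier views agree, so this window has weight 1, which proves (14).

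(a) With unique roots, $W_s=2H_s$. So (14) gives Lemma 2(a), and the rest of Lemma 2 and Theorem 2 follow as before. Necessity holds because the signals of Lemma 1 have unique roots.

(b) By (14), once $W_s\ge2\kappa+2$, we have $Z_s=\emptyset$ and every later window has weight 2. For $\epsilon\in\{0,1\}$ and $s\le K$, let $f_\epsilon(s)$ be the least value of $\ell-1$ over chains with
$$W_s(\omega_0,\omega_\ell)\ge2\kappa+2+\epsilon,$$
or $\infty$ if there is no such chain. By (14), $f_\epsilon(s)\ge1$.

Suppose that a chain has $W_u(\omega_0,\omega_\ell)\ge4\kappa+3+\epsilon$. Let $j$ be the least index with $W_u(\omega_0,\omega_j)\ge2\kappa+2$. The triangle inequality gives $W_u(\omega_{j-1},\omega_\ell)\ge2\kappa+2+\epsilon$. Therefore
$$\ell-1=(j-1)+(\ell-j)\ge f_0(u)+f_\epsilon(u).$$
Since the weight grows by 2 in each later window, we obtain, whenever the arguments are at most $K$,
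$$f_0(s)\ge f_0(s+\kappa+1)+f_1(s+\kappa+1),\qquad f_1(s)\ge2f_0(s+\kappa).$$
Hence $f_0(s)\ge f_0(s+\kappa+1)+2f_0(s+2\kappa+1)$. The bound
$$f_0(s)\ge\rho_N^{\,K-s-2\kappa}$$
is immediate for $K-2\kappa\le s\le K$. It follows for smaller $s$ by downward induction and (13).

For large $K$, Lemma 3 thus applies with $L=\lfloor\rho_N^{K-K_0-2\kappa}\rfloor$. The rate $(\ln L-\ln N)/(KT)$ tends to $(\ln\rho_N)/T$, and the proof of Theorem 2 gives the result.

(c) For $\{a,b,c\}=\{1,2,3\}$, define three phases of two windows each. Every window is divided into three equal slots, and a dash denotes the empty graph.

| Phase | First window | Second window |
|---|---|---|
| $P_1$ | $a\to c$, –, $c\to b$ | –, $b\to c$, $a\to b$ |
| $P_2$ | $a\to c$, $b\to a$, $c\to b$ | $c\to a$, $b\to c$, – |
| $P_3$ | $a\to c$, $b\to a$, – | $c\to a$, $b\to c$, – |

All union graphs are rooted. Agent $a$ has no in-neighbor in $P_1$, and $b$ has none in $P_3$. Agent $c$ cannot distinguish $P_1$ from $P_2$: take $Z=\{b,c\}$ in slots 2–5 and $Z=\{c\}$ in slot 6. Agent $a$ cannot distinguish $P_2$ from $P_3$: take $Z=\{a,c\}$ in slots 3–4 and $Z=\{a\}$ afterwards. In both cases, $Z=\mathcal V$ at earlier times.

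Repeat the induction of Lemma 1 with $a=g_{j-1}$ and $b=g_j$. Replace $\theta_j$ by $\theta_jP_1,\theta_jP_2,\theta_jP_3$, and insert $c,a$ between $a$ and $b$. The number of signals triples every two windows. So (3) holds with $\lambda^*$ replaced by $\ln3/(2T)$. ∎

**Remark 3.** The averaging rule in (b) uses only one hop per window. It is therefore an algorithm, with labels and known $N$, in the rooted model of [9]. For every $N\ge3$, it achieves any contraction rate above $1/\rho_N$, which improves on the rate $2^{-1/(N-1)}$ of [8]. Since $\sqrt3<2$, part (c) shows that the out-link data cannot simply be removed from Theorem 3.

## III. Event-Based Output Consensus of Heterogeneous Agents

### A. Problem Formulation

Consider the agents
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad i\in\mathcal V, \tag{15}$$
whose outputs have a common dimension. They are to agree on a motion generated by $\dot w=Sw$, $y=Rw$. We use the leaderless internal-model formulation of [14]. Unlike in [2], no designated node holds the reference. Each agent instead has a private proposal $v_i$ for $w(0)$, which counts as part of its initial state.

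**Assumption 3.** Each $(A_i,B_i)$ is stabilizable, $(R,S)$ is detectable, and there are matrices $\Pi_i,U_i$ with
$$\Pi_iS=A_i\Pi_i+B_iU_i,\qquad C_i\Pi_i=R. \tag{16}$$

A protocol is now *consistent* if $v_1=\dots=v_N=v$ implies $y_i(t)-Re^{St}v\to0$ in every run. It achieves *uniform output consensus* if it is consistent and $\sup_{\theta\in\Theta}\max_{i,j}\|y_i(t)-y_j(t)\|\to0$ for all initial data.

### B. Control Inputs and Consensus Conditions

Generate $w_i$ as in (7), with $S$ in place of $A$ and $w_i(0)=v_i$. Choose $G_i$ with $A_i+B_iG_i$ Hurwitz, and apply
$$u_i=G_i(x_i-\Pi_iw_i)+U_iw_i. \tag{17}$$

**Theorem 5.** Under Assumptions 1–3, some protocol achieves uniform output consensus of (15) if and only if
$$\alpha(S)(N-2)T<\ln2.$$
In that case, (17) with $k$ sufficiently large achieves it exponentially, and the inter-event times are at least $h$.

*Proof.* Suppose that $\alpha(S)<\lambda^*$. Then (12) holds for some $\beta'>0$, with $\Delta(0)$ replaced by $\max_{i,j}\|v_i-v_j\|$. By (16), the error $e_i=x_i-\Pi_iw_i$ satisfies $\dot e_i=(A_i+B_iG_i)e_i$ between jumps. Its jumps are $-\Pi_i$ times those of $w_i$. Hence $e_i\to0$ exponentially and uniformly over $\Theta$. Since $y_i=C_ie_i+Rw_i$, the same is true of $y_i-y_j$. Equal proposals give $w_i=e^{St}v$, which proves consistency.

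Conversely, let $\alpha=\alpha(S)\ge\lambda^*$, so that $N\ge3$ and $\alpha>0$. Take an eigenvector $\xi$ whose eigenvalue has real part $\alpha$. Detectability gives $R\xi\ne0$, so $\xi$ can be scaled to make $v=\operatorname{Re}\xi$ satisfy $Rv\ne0$. Let $v_2=v$ and $v_i=0$ for $i\ne2$. For any consistent protocol, the proof of Theorem 1, applied to the outputs, gives
$$\sup_{\theta\in\Theta}\max_{i,j}\|y_i(t)-y_j(t)\|\ge\tfrac12e^{-\lambda^*t}\big(\|Re^{St}v\|-o(1)\big).$$
We have $Re^{St}v=e^{\alpha t}Rv$ at arbitrarily large times. The right side therefore does not tend to zero. ∎

## IV. Numerical Examples

**Example 1.** Consider linearized inverted pendulums with
$$A=\begin{bmatrix}0&1\\9.81&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
and let $T=0.02$ s. Then $\alpha(A)\approx3.132$ and $\ln2/(\alpha(A)T)\approx11.07$. By Theorem 3, thirteen pendulums can reach uniform consensus with event-triggered communication. Fourteen cannot do so under any protocol, even with continuous communication.

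**Example 2.** The table lists the bounds on $\alpha(A)T$ for small networks.

| $N$ | Sufficient, using [8] | Sufficient without out-link data (Theorem 4) | Exact with out-link data (Theorem 3) |
|---|---|---|---|
| 3 | 0.347 | 0.420 | 0.693 |
| 4 | 0.231 | 0.261 | 0.347 |
| 5 | 0.173 | 0.189 | 0.231 |

## V. Conclusion

For labeled stabilizable agents that know the connectivity windows and their out-link data, uniform consensus over jointly rooted digraphs is possible exactly when the growth rate of the common motion is below $\ln2/((N-2)T)$. Event-triggered communication with a positive minimum inter-event time covers this entire range. With three or more agents whose dynamics are not asymptotically stable, fixed-time consensus is impossible. It remains open to find the exact limit without out-link data, and to approach the present limit with an anonymous or computationally efficient protocol.

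## References

[1] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[2] B. Cheng, X. Wang, and Z. Li, "Event-triggered consensus of homogeneous and heterogeneous multi-agent systems with jointly connected switching topologies," arXiv:2003.11216.

[3] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

[5] J. Qin and C. Yu, "Exponential consensus of general linear multi-agent systems under directed dynamic topology," *Automatica*, vol. 50, 2014.

[6] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

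[7] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975.

[8] B. Charron-Bost, M. Függer, and T. Nowak, "Amortized averaging algorithms for approximate consensus," arXiv:1512.04222.

[9] M. Függer, T. Nowak, and M. Schwarz, "Tight bounds for asymptotic and approximate consensus," *J. ACM*, vol. 68, 2021; arXiv:1705.02898.

[10] Z. B. Aab, D. Melnyk, and S. Schmid, "New contraction bounds for multidimensional asymptotic consensus in dynamic networks," arXiv:2610.11805.

[11] M. Herlihy, D. Kozlov, and S. Rajsbaum, *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2014.

[12] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[13] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," arXiv:1906.09073.

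[14] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.
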